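# Convergence Rates and Penalty Cycles of a Quadratic Augmented Lagrangian Method with Nonmonotone Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhou, Pan, and Zhao proposed resetting the penalty parameter of a multiplier method, at iteration $k$, to about $k$ times the squared norm of the multipliers. We determine what this feedback does on degenerate problems, for the quadratic augmented Lagrangian with globally solved subproblems. We assume feasibility, an objective bounded below, and a perturbation function of exact Hölder order $\theta<1$. For semialgebraic data, the last condition says only that calmness fails. Errors are measured from the limit of the perturbed optimal values. Whatever $\theta$ is, an objective error $O(1/k)$ recurs every $O(\log\log k)$ iterations, and the ratio of consecutive penalty parameters signals when it does. Both bounds are sharp: the penalty parameter can collapse infinitely often, in cycles whose length we find up to an additive constant. A floor on the ratio gives $O(1/k)$ at every iteration. On convex semialgebraic programs with one type of constraint, the error is asymptotic to $2(1-\theta)/(\theta k)^2$, regardless of the scaling of the data.

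## 1. Introduction

We consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad x\in\Omega, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^l$ are continuously differentiable and $\Omega$ is closed. For $y=(\lambda,\mu)\in Y:=\mathbb R^m_+\times\mathbb R^l$ and $c>0$, its quadratic augmented Lagrangian is

$$L(x,y,c)=f(x)+\frac{\|T(x,y,c)\|^2-\|y\|^2}{2c},\qquad T(x,y,c)=\big((\lambda+cg(x))_+,\ \mu+ch(x)\big). \tag{1.1}$$

Without a constraint qualification, the multipliers generated by methods based on $L$ may be unbounded. Convergence theories that allow for this are given in [1–3], and elastic safeguards [4] let the multipliers grow while keeping $\|y^k\|^2/c_k\to0$. Zhu, Zhou, Pan, and Zhao [1] control the same quotient in a different way. They leave the multipliers alone and reset $c_k$ to $k\max\{1,\|\lambda^k\|^2,\|\mu^k\|^2\}$. This formula ignores the previous penalty parameter, so $c_k$ may decrease. (Birgin and Martínez [5] decrease it for another reason, namely difficulties of the inner solver.) The theorems of [1] are qualitative.

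Since the multipliers also respond to the penalty parameter, this rule closes a feedback loop. We ask what accuracy the loop selects by itself, and whether its nonmonotonicity ever stops.

Known rates do not answer these questions. The complexity bounds in [4, 6, 7] concern approximate stationarity under monotone penalty updates. For convex programs without multipliers, [8] bounds the constraint violation by $O((\sum_{j\le k}c_j)^{-1/2})$, and [9] obtains power laws for fixed parameters, with exponents that depend on the order of degeneracy. Rates for pure penalty methods also depend on that order [10].

We show that the rule of [1] removes this dependence from the exponent of the objective error, while keeping $c_k$ polynomially bounded. Under the assumptions in the abstract, the error is $O(1/k)$ at least once in every $O(\log\log k)$ iterations, and it is never $o(1/k^2)$. For convex semialgebraic programs it has order exactly $1/k^2$, with an explicit constant. We need no constraint qualification, no bound on the iterates, and no knowledge of the order of degeneracy. We know of no earlier rates of this kind. They describe this particular rule; a geometrically increasing penalty parameter needs fewer outer iterations.

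Section 2 states the algorithm and proves the rates. Section 3 gives examples showing sharpness, and Section 4 concludes.

## 2. Multiplier Algorithm and Convergence Rates

As in [1], define the perturbation function

$$v(\alpha)=\inf\{f(x)\mid x\in\Omega,\ g_i(x)\le\alpha,\ |h_j(x)|\le\alpha\ \ \forall i,j\},\qquad v_+=\lim_{\alpha\downarrow0}v(\alpha).$$

The limit $v_+$ equals the optimal value $v(0)$ exactly when $v$ is lower semicontinuous at $0$, for instance when $\Omega$ is compact.

We write $A\lesssim B$ if $A\le CB$ for a constant $C>0$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the problem and the run, but not on the iteration. Our assumptions are the following.

- **(A₁)** (P) is feasible, $f$ is bounded below on $\Omega$, and the subproblems below have global solutions.
- **(A₂)** For some $\theta\in(0,1)$, $v_+-v(\alpha)\asymp\alpha^\theta$ as $\alpha\downarrow0$.

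We use some standard facts about semialgebraic functions [11]. Functions defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic function of $R\to\infty$ is eventually $C^1$ and monotone. It is either eventually zero or asymptotic to $KR^p$ with $K\neq0$, and if $p\ne0$ its derivative is asymptotic to $pKR^{p-1}$. Consequently, a semialgebraic problem satisfying (A₁) either satisfies (A₂) or is *calm*, in the sense that $v_+-v(\alpha)=O(\alpha)$.

**Algorithm 2.1** (multiplier algorithm based on $L$).

*Step 1 (initialization).* Choose $M>0$, $\delta\in[0,1]$, positive numbers $\varepsilon_k\to0$, $x^0\in\mathbb R^n$, $y^0\in Y$, and $c_0>0$. Set $k=0$.

*Step 2 (multipliers).* Set $y^{k+1}=(\lambda^{k+1},\mu^{k+1})=T(x^k,y^k,c_k)$.

*Step 3 (penalty parameter).* Set

$$c_{k+1}=c_k\quad\text{if }\|y^{k+1}\|_\infty\le M,\ \ g_i(x^k)\le\varepsilon_k,\ \ |h_j(x^k)|\le\varepsilon_k\ \ \forall i,j, \tag{2.1}$$

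$$c_{k+1}=\max\Big\{\delta c_k,\ (k+1)\max\{1,\|\lambda^{k+1}\|^2,\|\mu^{k+1}\|^2\}\Big\}\quad\text{otherwise}. \tag{2.2}$$

*Step 4 (subproblem).* Let $x^{k+1}$ be a global minimizer of $L(\cdot,y^{k+1},c_{k+1})$ on $\Omega$. Increase $k$ and return to Step 2.

For $\delta=0$ this is Algorithm 2.1 of [1] with the quadratic kernel $\phi(\alpha)=\alpha$. We omit its stopping test, which can only truncate a run. The option $\delta>0$ is our addition.

Call the index $k+1$ *frozen* if (2.1) is used and *reset* otherwise. With $M_1=M\sqrt{m+l}$,

$$\|y^k\|\le M_1\ \text{ if $k$ is frozen};\qquad c_k\ge k,\quad \|y^k\|^2\le 2c_k/k\ \text{ if $k$ is reset}. \tag{2.3}$$

Let $r(x)=\|(g(x)_+,h(x))\|$. Comparing coordinates gives

$$\|T(x,y,c)\|\le\|y\|+c\,r(x),\qquad c\,r(x)\le\|T(x,y,c)-y\|. \tag{2.4}$$

By (A₁) and (A₂), there are $a,b>0$ and points $x_t\in\Omega$, $0<t\le1$, such that

$$v_+-f(x)\le b\,r(x)^\theta\quad(x\in\Omega),\qquad r(x_t)\le t,\qquad v_+-f(x_t)\ge at^\theta. \tag{2.5}$$

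Finally, put

$$\beta=\frac{\theta}{2-\theta},\qquad \rho=1-\beta,\qquad \gamma=\frac{\theta}{1-\theta},\qquad N(k)=\frac{\log\log k}{\log(1/\rho)}.$$

Note that $1/\beta-1=2/\gamma$.

The first lemma concerns a single subproblem. The quantity $c^{-\beta}$ is the usual error of the pure quadratic penalty method. The point of the lemma is that it can be read off from the multipliers without knowing $\theta$.

**Lemma 2.2.** *Assume (A₁) and (A₂). Let $y\in Y$, let $c\ge\min\{1,c_0\}$, and let $x$ minimize $L(\cdot,y,c)$ on $\Omega$. Put $y^+=T(x,y,c)$, $e=v_+-f(x)$, and $s=\|y\|^2/c$. Then, with constants independent of $(x,y,c)$,*

$$\|y^+\|^2\le\|y\|^2+2ce, \tag{2.6}$$

$$e\le b\,r(x)^\theta\lesssim c^{-\beta}+(s/c)^{\theta/2}, \tag{2.7}$$

$$s+|e|\ \asymp\ s+r(x)^\theta\ \asymp\ s+c^{-\beta}\ \asymp\ s+\|y^+\|^2/c. \tag{2.8}$$

*Proof.* Comparing $x$ with $x_t$ and using (2.4) and (2.5), we get

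$$L(x,y,c)\le v_+-at^\theta+\|y\|t+\tfrac c2t^2\qquad(0<t\le1). \tag{2.9}$$

Letting $t\to0$ gives (2.6), and in particular $e\ge-s/2$.

Since $L(x,y,c)\ge f(x)-s/2$ and $\|y\|t\le s/2+ct^2/2$, inequality (2.9) also gives $e+s\ge at^\theta-ct^2$. Taking $t=\eta c^{-1/(2-\theta)}$ with a small fixed $\eta>0$ yields

$$e+s\gtrsim c^{-\beta}. \tag{2.10}$$

Write $r=r(x)$. By (2.4)–(2.6),

$$cr\le\|y\|+\|y^+\|\le2\|y\|+(2bcr^\theta)^{1/2}.$$

Hence $r\le4(s/c)^{1/2}$ or $r^{2-\theta}\le8b/c$. This proves (2.7).

For every $W\ge0$,

$$(W/c)^{\theta/2}=W^{\theta/2}(c^{-\beta})^{1-\theta/2}\le W+c^{-\beta}. \tag{2.11}$$

Using this with $W=s$, we obtain

$$s+c^{-\beta}\lesssim s+|e|\lesssim s+r^\theta\lesssim s+c^{-\beta}.$$

Now take $W=s+\|y^+\|^2/c$. By (2.6), $W\le2(s+|e|)$. Conversely, $r^2\le2W/c$ by (2.4), so (2.5), (2.10), and (2.11) give

$$c^{-\beta}\lesssim W+W^{\theta/2}(c^{-\beta})^{1-\theta/2}.$$

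Whichever term on the right is larger, $c^{-\beta}\lesssim W$. This proves (2.8). $\square$

From now on, write

$$e_k=v_+-f(x^k),\qquad r_k=r(x^k),\qquad q_k=\frac{c_{k+1}}{c_k},\qquad z_k=k\,c_k^{-\beta}.$$

**Lemma 2.3.** *Under (A₁) and (A₂), $c_k\ge k-1$ and $\|y^k\|^2/c_k\lesssim1/k$ for all large $k$.*

*Proof.* By (2.3), it suffices to show that two consecutive large indices cannot both be frozen.

*Case 1.* All large indices are frozen. Then eventually $c_k=c$, $\|y^k\|\le M_1$, and every coordinate of $y^{k+1}-y^k$ is at most $c\varepsilon_k$. Using $|w|=2w_+-w$ and telescoping, we find

$$\sum_{k\le J}\|y^{k+1}-y^k\|_1=o(J).$$

Thus $y^{k+1}-y^k\to0$ along a subsequence. On this subsequence $r_k\to0$ by (2.4), and

$$L(x^k,y^k,c)=f(x^k)+o(1)\ge v_+-o(1).$$

This contradicts (2.9) for a fixed $t$ so small that $at^\theta>M_1t+ct^2/2$. Hence Case 1 does not occur.

*Case 2.* Infinitely many indices are reset. Then $c_k\to\infty$. If $k$ and $k+1$ are both frozen, (2.8) gives $c_k^{-\beta}\lesssim M_1^2/c_k$. Since $\beta<1$, this is impossible for large $k$. $\square$

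We can now state the main result.

**Theorem 2.4.** *Assume (A₁) and (A₂). For every run of Algorithm 2.1, the following statements hold.*

*(i) For all large $k$,*

$$1+k|e_k|\ \asymp\ 1+kr_k^\theta\ \asymp\ 1+z_k\ \asymp\ 1+\frac{c_{k+1}}{c_k}. \tag{2.12}$$

*In particular, $|e_k|\lesssim k^{-\beta}$.*

*(ii) There is a constant $C$ such that, for all large $k$, the interval $[k,\,k+N(k)+C]$ contains an index $j$ with $c_{j+1}\le3c_j$. At every such index,*

$$|f(x^j)-v_+|\lesssim\frac1j,\qquad r(x^j)\lesssim j^{-1/\theta}. \tag{2.13}$$

*(iii) If $\delta>0$, then (2.13) holds for all large $j$.*

*(iv) We have $c_k\lesssim k^{4/\theta-1}$ and $\limsup_{k\to\infty}k^2e_k\ge(1-\theta)/\theta$.*

*Proof.* All indices below are large.

(i) In (2.8) we have $s\lesssim1/k$ by Lemma 2.3. Adding $1/k$ and multiplying by $k$ shows that the first three quantities in (2.12) are comparable to $1+k\|y^{k+1}\|^2/c_k$.

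If $k+1$ is frozen, this last quantity is bounded and $q_k=1$. If $k+1$ is reset, then

$$\frac{k\|y^{k+1}\|^2}{2c_k}\le q_k\le1+\frac{(k+1)(1+\|y^{k+1}\|^2)}{c_k}.$$

Since $c_k\ge k-1$, statement (i) follows in both cases.

(ii) By (i), there is $Z\ge1$ such that $q_k\asymp z_k$ whenever $z_k\ge Z$. Since

$$z_{k+1}=(1+1/k)\,z_k\,q_k^{-\beta}, \tag{2.14}$$

there is $C_1$ with $|\log z_{k+1}-\rho\log z_k|\le C_1$ whenever $z_k\ge Z$. Iterating gives

$$\big|\log z_{k+i}-\rho^i\log z_k\big|\le C_1/\beta\qquad\text{if }z_k,\dots,z_{k+i-1}\ge Z. \tag{2.15}$$

Now $z_k\le k$, and $\rho^i\log k\le1$ for $i=\lceil N(k)\rceil$. Therefore

$$z_j\le Z_1:=\max\{Z,\exp(1+C_1/\beta)\}\qquad\text{for some }j\in[k,\,k+N(k)+1]. \tag{2.16}$$

Next we find $\zeta\in(0,1]$ such that $z_j\le\zeta$ implies $q_j\le3$. By (2.7), (2.11), and Lemma 2.3,

$$je_j\lesssim z_j+z_j^{1-\theta/2}.$$

So $z_j\le\zeta$ implies $je_j\le1/4$ when $\zeta$ is small. It also implies $c_j\ge j^{1/\beta}$, and hence $\max\{1,\|y^j\|^2\}\le2c_j/j$, whether or not $j$ is frozen. Then (2.6) gives $\max\{1,\|y^{j+1}\|^2\}\le5c_j/(2j)$, and so $q_j\le3$.

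If $q_j>3$, then (2.14) gives $z_{j+1}\le2^{-\beta}z_j$. Starting from the index in (2.16), we therefore reach an index with $q_j\le3$ in a bounded number of steps. At any such index, (2.13) follows from (i).

(iii) We have $q_k\ge\delta$, so $z_{k+1}\le2\delta^{-\beta}z_k$. If $z_k\ge Z_1$, then

$$\log z_{k+1}\le\rho\log z_k+C_1\le\log z_k.$$

Thus $\{z_k\}$ is bounded, and (i) gives the claim.

(iv) Let $S_k=\max\{1,\|y^1\|^2,\dots,\|y^k\|^2\}$. By induction $c_k\le\max\{c_0,kS_k\}$, so $c_k\le kS_k$ for large $k$. Put $U_k=\max\{S_k,k^{2/\gamma}\}$. By (2.7),

$$c_ke_k\lesssim c_k^{1-\beta}+c_k^{1-\theta}\|y^k\|^\theta\le(kU_k)^{1-\beta}+k^{1-\theta}U_k^{1-\theta/2}\le2k^{1-\theta}U_k^{1-\theta/2},$$

where the last inequality is equivalent to $U_k\ge k^{2/\gamma}$. By (2.6),

$$\|y^{k+1}\|^2\le U_k\big(1+Ck^{1-\theta}U_k^{-\theta/2}\big).$$

Raising this to the power $\theta/2$ and using $(k+1)^{1-\theta}\le U_k^{\theta/2}+1$, we obtain

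$$U_{k+1}^{\theta/2}\le U_k^{\theta/2}+C'k^{1-\theta}.$$

Hence $U_k\lesssim k^{4/\theta-2}$, which gives the bound on $c_k$.

Finally, suppose that $e_k\le A/k^2$ for all large $k$, with $A>0$. By (2.6), $S_{k+1}\le(1+2A/k)S_k$, so $c_k\lesssim k^{1+2A}$. By (2.16), $c_j\gtrsim j^{1/\beta}$ for infinitely many $j$. Thus $1+2A\ge1/\beta$, that is, $A\ge(1-\theta)/\theta$. $\square$

For comparison, consider any method with bounded multipliers, globally solved subproblems, and $c_k\to\infty$. By (2.8), its error has exact order $c_k^{-\beta}$. A preset schedule $c_k=k^p$ therefore has the exponent $p\beta$, which tends to zero with $\theta$.

We now show that convex problems attain the order $1/k^2$ allowed by (iv). The proof compares the multipliers with the regularization path of the dual problem. Such a comparison of directions appears for gradient descent in [12], escape rates of regularized solutions are studied in [13], and the tracking of paths of finite length by proximal iterations appears in [14]. Here we also need the values and subgradients along the iteration to leading order.

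**Theorem 2.5.** *Assume (A₁) and (A₂). Suppose that $\Omega$, $f$, and the $g_i$ are convex and semialgebraic, and that $h$ is affine. Then $y^k/\|y^k\|$ converges to a unit vector $\bar\omega=(\bar\lambda,\bar\mu)$, $c_k\asymp k^{4/\theta-3}$, and*

$$\lim_{k\to\infty}k^2\big(v_+-f(x^k)\big)=\frac{2(1-\theta)}{\sigma\theta^2},\qquad \sigma=\max\{\|\bar\lambda\|^2,\|\bar\mu\|^2\}\in[\tfrac12,1]. \tag{2.17}$$

*If $m=0$ or $l=0$, then $\sigma=1$ and the limit depends only on $\theta$.*

*Proof.* The proof has five steps.

*Step 1 (the dual iteration).* Define

$$F(y)=\sup_{x\in\Omega}\{v_+-f(x)-\langle y,(g(x),h(x))\rangle\}\quad(y\in Y),$$

and $F=+\infty$ outside $Y$. This function is closed, convex, semialgebraic, and finite at $0$. Put $u^k=(y^{k+1}-y^k)/c_k$.

For $k\ge1$, the first-order condition of the subproblem shows that $x^k$ attains the supremum defining $F(y^{k+1})$. The inequality coordinates of $u^k$ satisfy $u_i^k\ge g_i(x^k)$, with equality when $\lambda_i^{k+1}>0$. Its other coordinates equal $h(x^k)$. Hence $F(y)\ge e_k-\langle y,u^k\rangle$ for all $y$, with equality at $y^{k+1}$. Therefore

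$$-u^k\in\partial F(y^{k+1}),\qquad e_k=F(y^{k+1})+\langle y^{k+1},u^k\rangle. \tag{2.18}$$

In particular $y^{k+1}=\operatorname{prox}_{c_kF}(y^k)$, as observed by Rockafellar [15].

*Step 2 (the regularization path).* The set $\{y\in Y\mid\|y\|\le R\}$ is compact and convex, so the minimax theorem gives

$$\Psi(R):=\min_{\|y\|\le R}F(y)=\sup_{x\in\Omega}\{v_+-f(x)-R\,r(x)\}. \tag{2.19}$$

Thus $\Psi$ is convex, and $\Psi(R)\asymp R^{-\gamma}$ for large $R$ by (2.5). Since $\Psi$ is semialgebraic, there is $K>0$ with

$$\Psi(R)\sim KR^{-\gamma},\qquad\Psi'(R)\sim-\gamma KR^{-\gamma-1}.$$

For large $R$, $\Psi$ is strictly decreasing. The minimizers in (2.19) then form a convex subset of a sphere, so there is just one, $p(R)=R\,\omega(R)$ with $\|\omega(R)\|=1$. We have $F(y)\ge\Psi(\|y\|)$, with equality at $p(R)$, where the right side is differentiable. By convexity of $F$,

$$\Psi'(R)\,\omega(R)\in\partial F(p(R)). \tag{2.20}$$

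Choose $R_1$ so large that these properties hold on $[R_1,\infty)$ and every coordinate of the semialgebraic curve $\omega$ is monotone there. Then $\omega$ has finite variation on $[R_1,\infty)$ and converges to a unit vector $\bar\omega$.

*Step 3 (tracking).* Define $R_{k+1}>R_k$ as the unique solution of

$$R_{k+1}+c_k\Psi'(R_{k+1})=R_k. \tag{2.21}$$

Since $c_k$ is bounded away from zero, $R_k\to\infty$. By (2.20),

$$p(R_{k+1})=\operatorname{prox}_{c_kF}\big(R_k\,\omega(R_{k+1})\big).$$

Proximal maps are nonexpansive, so

$$\|y^{k+1}-p(R_{k+1})\|\le\|y^k-p(R_k)\|+R_k\|\omega(R_{k+1})-\omega(R_k)\|.$$

Summing and applying Kronecker's lemma gives

$$y^k=R_k\bar\omega+o(R_k). \tag{2.22}$$

In particular, all large indices are reset. Since $kR_k^2$ increases to infinity, (2.2) gives $c_k\sim\sigma kR_k^2$ for every $\delta\in[0,1]$.

*Step 4 (the scalar recursion).* Let $\tau_k=R_{k+1}/R_k$ and $P_k=R_k^\gamma$. Equation (2.21) becomes

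$$(\tau_k-1)\,\tau_k^{\gamma+1}\sim\sigma\gamma K\,k/P_k. \tag{2.23}$$

By (2.16), $c_j\gtrsim k^{1/\beta}$ for some $j\in[k/2,k]$. Hence $R_k^2\ge R_j^2\gtrsim k^{2/\gamma}$, that is, $P_k\gtrsim k$. So $\tau_k$ is bounded, and

$$P_{k+1}-P_k=P_k(\tau_k^\gamma-1)\asymp P_k(\tau_k-1)\asymp k.$$

It follows that $P_k\asymp k^2$ and $\tau_k\to1$. Now (2.23) gives $P_{k+1}-P_k\sim\sigma\gamma^2Kk$, and therefore

$$R_k^\gamma\sim\tfrac12\sigma\gamma^2Kk^2,\qquad\Psi(R_k)\sim\frac{2}{\sigma\gamma^2k^2},\qquad c_k\asymp k^{1+4/\gamma}=k^{4/\theta-3}. \tag{2.24}$$

*Step 5 (the objective error).* We use Güler's inequality for proximal iterations [16, Section 2]. For $1\le j\le k$, $\Gamma=c_j+\dots+c_k$, and every $w\in\operatorname{dom}F$,

$$\Gamma^2\|u^k\|^2\le\|y^j-w\|^2+2\Gamma\big(F(w)-F(y^{k+1})\big).$$

Fix $\kappa\in(0,1)$, and take $j=\lfloor\kappa k\rfloor$ and $w=p(R_{k+1})$. By (2.24), $\Gamma\,\Psi(R_k)\asymp R_k^2$. By (2.21) and (2.22),

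$$F(w)-F(y^{k+1})\le\Psi(R_{k+1})-\Psi(\|y^{k+1}\|)=o(\Psi(R_k)),$$

$$\|y^j-w\|=R_{k+1}-R_j+o(R_k)\le\Gamma|\Psi'(R_j)|+o(R_k).$$

Hence $\|u^k\|\le|\Psi'(R_j)|+o(\Psi(R_k)/R_k)$. Since $R_j/R_k\to\kappa^{2/\gamma}$, letting $k\to\infty$ and then $\kappa\uparrow1$ gives

$$\limsup_{k\to\infty}\frac{R_k\|u^k\|}{\Psi(R_k)}\le\gamma. \tag{2.25}$$

By (2.18),

$$\Psi(\|y^{k+1}\|)\le F(y^{k+1})\le\Psi(R_{k+1})+\|u^k\|\,\|y^{k+1}-p(R_{k+1})\|,$$

so $F(y^{k+1})\sim\Psi(R_k)$.

For fixed $\xi>1$, the subgradient inequality also gives

$$\langle u^k,\ p(\xi R_k)-y^{k+1}\rangle\ge F(y^{k+1})-\Psi(\xi R_k).$$

Here $p(\xi R_k)-y^{k+1}=(\xi-1)R_k\bar\omega+o(R_k)$. Using (2.25), we obtain

$$\liminf_{k\to\infty}\frac{R_k\langle u^k,\bar\omega\rangle}{\Psi(R_k)}\ge\frac{1-\xi^{-\gamma}}{\xi-1}.$$

The right side tends to $\gamma$ as $\xi\downarrow1$. With (2.22) and (2.25), this proves $\langle y^{k+1},u^k\rangle\sim\gamma\Psi(R_k)$. Finally, by (2.18) and (2.24),

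$$e_k\sim(1+\gamma)\Psi(R_k)\sim\frac{2(1+\gamma)}{\sigma\gamma^2k^2}=\frac{2(1-\theta)}{\sigma\theta^2k^2}.\qquad\square$$

Formula (2.19) does not need (A₂). It shows that $\inf F=0$, and that this infimum is attained exactly when (P) is calm. Thus Theorem 2.5 covers every convex semialgebraic program that satisfies (A₁) and whose Lagrangian dual has no solution.

## 3. Examples

Throughout this section $\delta=0$ and $\Omega=[-1,1]$, while $M$ and $\{\varepsilon_k\}$ are arbitrary. In the first two examples, $\theta\in(0,1)$ is arbitrary and the only constraint is

$$h(x)=x|x|^{2/\theta-1}=0.$$

Their data are $C^1$, and semialgebraic when $\theta$ is rational. We use $u=h(x)\in[-1,1]$ as the variable and write $u_k=h(x^k)$.

**Example 3.1** (the penalty parameter collapses infinitely often). Let $B>\max\{1,M\}$ and

$$f(x)=-(x_+)^2-Bh(x),\qquad x^0=0,\qquad\mu^0=B.$$

Then $v(\alpha)=-\alpha^\theta-B\alpha$ for $\alpha\le1$, so (A₁) and (A₂) hold with $v_+=v(0)=0$. We show that there are indices $k_1<k_2<\cdots$ such that

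$$k_{i+1}-k_i=N(k_i)+O(1),\qquad c_{k_i-1}\gtrsim k_i^{1/\beta},\qquad c_{k_i}=B^2k_i,\qquad|e_{k_i}|\asymp k_i^{-\beta}. \tag{3.1}$$

We also show that, for every $A>0$, the set $\{k\mid|e_k|\le A/k\}$ has density zero.

Put $w_k=\mu^k-B$, so that $w_1=0$. If $w_k\ge0$, then $k$ is reset and $c_k=k(B+w_k)^2>\max\{1,w_k\}$. The subproblem is to minimize

$$-(u_+)^\theta+w_ku+\tfrac12c_ku^2\quad\text{on }[-1,1].$$

The one-sided derivatives exclude $u=0$ and $u=\pm1$ as minimizers. So each step has one of two types:

- (a) $u_k<0$ and $w_{k+1}=0$;
- (b) $u_k>0$ and $w_{k+1}=w_k+c_ku_k=\theta u_k^{\theta-1}$.

By induction, $w_k\ge0$ for all $k\ge1$.

In a step of type (b), comparison with $u=-w_k/c_k$ gives $u_k^\theta\ge w_k^2/(2c_k)$. Hence

$$w_{k+1}(w_{k+1}-w_k)=\theta c_ku_k^\theta\ge\theta w_k^2/2.$$

If also $w_k\ge B$, then $u_k^\theta\ge1/(8k)$, and therefore

$$(1+\theta/4)\,w_k\le w_{k+1}\le(8k)^{1/\gamma}. \tag{3.2}$$

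For large $k$, (2.16) provides $j\in[k,k+N(k)+1]$ with $w_j\gtrsim j^{1/\gamma}$. By (3.2), only a bounded number of consecutive steps of type (b) can follow. Thus the indices $k_i$ at which $w_{k_i}=0$ form an infinite sequence, and $k_{i+1}-k_i\le N(k_i)+O(1)$.

Now let $k=k_i$ be large. Then $c_k=B^2k$, so $|e_k|\asymp k^{-\beta}$ by (2.12). A step of type (a) at most doubles the penalty parameter, so (2.12) at the index $k-1$ gives $c_{k-1}\gtrsim k^{1/\beta}$.

Moreover, $\log z_k\ge\frac\rho2\log k$. Given $A'\ge Z$, induction with (2.15) shows that

$$z_j\ge A'\qquad\text{for }k\le j\le k+N(k)-C(A'),$$

where $C(A')$ does not depend on $k$. For large $A'$, (2.12) gives $q_j>2$ and $j|e_j|>A$ at all these indices. The first inequality excludes steps of type (a), which completes the proof of (3.1). The second shows that each cycle contains only a bounded number of indices with $|e_j|\le A/j$. Since the cycle lengths tend to infinity, the density claim follows.

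Thus the interval length in Theorem 2.4(ii) is optimal up to the additive constant, the bound $k^{-\beta}$ in (i) is attained, and (iii) fails for $\delta=0$.

**Example 3.2** (the order $1/k$ cannot be improved). Let $f(x)=-x^2=-|u|^\theta$, with any initial data. Then $v(\alpha)=-\alpha^\theta$ for $\alpha\le1$. We have $u_k\ne0$ for $k\ge1$, and $u_k\to0$ by (2.12). For large $k$, stationarity gives

$$\mu^{k+1}=\mu^k+c_ku_k=\theta\operatorname{sgn}(u_k)|u_k|^{\theta-1}.$$

Hence $|\mu^k|\to\infty$, and eventually $c_k=k|\mu^k|^2$.

Comparing $u_k$ with $-u_k$ shows that $\mu^ku_k\le0$. Since $\mu^{k+1}$ has the sign of $u_k$, it follows that

$$|u_k|\ge\frac{|\mu^k|}{c_k}=\frac1{k|\mu^k|},\qquad|\mu^{k+1}|\le(k|\mu^k|)^{1-\theta}.$$

The numbers $d_k=|\mu^k|k^{-1/\gamma}$ therefore satisfy $d_{k+1}\le d_k^{1-\theta}$, so they are bounded. Consequently, for all large $k$,

$$e_k=|u_k|^\theta\ge\frac{d_k^{-\theta}}{k}\gtrsim\frac1k.$$

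**Example 3.3** (a convex problem, and the role of the kernel). Minimize $-Ax$ subject to $Bx^2\le0$, where $A,B>0$. Here $\theta=1/2$, and Theorem 2.5 gives $f(x^k)\sim-4/k^2$ for all $A$, $B$, and initial data.

The behavior changes for the nonquadratic kernels of [1], whose update is

$$\lambda^{k+1}=\big(\phi(c_kg(x^k))+\lambda^k\big)_+\,\phi'(c_kg(x^k)).$$

Take $A=B=1$. Suppose that $\phi(0)=0$, $\phi'\ge1$ on $[0,\infty)$, and $\phi'(\alpha)\to\infty$ as $\alpha\to\infty$, as for $\phi(\alpha)=\exp(\alpha)-1$. For $k\ge1$,

$$\lambda^{k+1}\ge\lambda^k+c_k(x^k)^2,\qquad x^k=\min\{1,\,1/(2\lambda^{k+1})\}.$$

So $\lambda^k\to\infty$, and eventually $c_k=k(\lambda^k)^2$. The ratio $\tau_k=\lambda^{k+1}/\lambda^k$ then satisfies $\tau_k\ge\phi'(k/(4\tau_k^2))$, which forces $\tau_k\to\infty$. The penalty parameter grows faster than every geometric sequence, so Theorem 2.4(iv) does not extend to these kernels.

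## 4. Conclusions

Under (A₁) and (A₂), with the quadratic kernel and globally solved subproblems, the penalty rule of [1] adapts to an unknown order of degeneracy. It produces a recognizable iterate with error $O(1/k)$ every $O(\log\log k)$ steps, and errors of exact order $1/k^2$ on convex semialgebraic programs. Its nonmonotonicity can persist forever and spoil almost all iterates. Requiring $c_{k+1}\ge\delta c_k$ for any fixed $\delta\in(0,1]$ restores the bound $O(1/k)$ at every iteration. We have not treated calm problems or locally solved subproblems, and we do not know whether the exponent $4/\theta-1$ in Theorem 2.4(iv) is optimal.
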